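\documentclass[11pt]{article}
\usepackage{amsmath,amssymb,amsthm}
\usepackage[margin=1in]{geometry}
\newtheorem{thm}{Theorem}[section]
\newtheorem{lemma}[thm]{Lemma}
\newtheorem{definition}[thm]{Definition}
\def\eps{\varepsilon}
\def\E{\mathbb E}
\def\P{\mathbb P}
\def\R{\mathbb R}
\def\cF{\mathcal F}
\def\cG{\mathcal G}
\def\cE{\mathcal E}
\def\cM{\mathcal M}
\def\cV{\mathcal V}
\def\bX{\mathbf X}
\def\hth{\widehat\theta}
\def\Cov{\operatorname{Cov}}

\title{How Far from Minimax Is the Huber $(M)$-Estimator?\\
A Three-Halves Law for $n/p\to m$}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
Consider linear regression with iid Normal predictors, iid
$\eps$-contaminated Normal errors of finite variance, and
$n/p\to m\in(1,\infty)$. Let $i^*$ be the least Fisher information in the
contamination neighborhood, and $\kappa$ Huber's classical capping
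parameter. Donoho and Montanari obtained the formula $1/(i^*-1/m)$ for the
worst-case variance of the best-tuned Huber estimator. We ask how much can
be gained by using any other estimator.

Let $\cM_m$ be the asymptotic minimax mean squared error over all
estimators, for signals of bounded mean square. Whenever $mi^*>1$, we show
that
\[
 0<\frac1{\cM_m}-\Big(i^*-\frac1m\Big)
 \le 0.42\,\frac{\kappa(1-i^*)}{(mi^*-1)^{3/2}} .
\]
The exponent is exact. For fixed $\eps$, as $m\to\infty$,
\[
 \frac1{\cM_m}=i^*-\frac1m+(\Lambda+o(1))\,
 \frac{\kappa(1-i^*)}{(mi^*)^{3/2}},
\]
where $\Lambda\in(0.017,0.093)$ is a universal constant, the value of an
obstacle problem for Gaussian mixtures. So no estimator improves the $1/m$
term of the Donoho--Montanari formula. The gain of order $m^{-3/2}$ comes
from the two corners of Huber's score, and it is attained by an iterative
procedure with a non-monotone score.
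\end{abstract}

\section{Introduction}

Huber's 1964 paper \cite{H64} cast robust estimation as a game and found
its saddlepoint. The statistician plays a capped linear score, and Nature
plays a density with a Normal middle and exponential tails. Since the score
is efficient at that density, the statistician gains nothing by leaving the
class of $(M)$-estimators. This argument is lost when the number of
parameters is proportional to the sample size, because maximum likelihood
is then inefficient \cite{BBEY13}. We determine how much of the conclusion
survives.

\subsection{Huber's Game in High Dimensions}

We observe $\bX\in\R^{n\times p}$, with iid $N(0,1/n)$ entries, and
\[
 Y=\bX\theta+W,\qquad n,p\to\infty,\quad n/p\to m\in(1,\infty).
\]
The errors are iid and independent of $\bX$. Their law belongs to the class
$\cF_\eps$ of mixtures $(1-\eps)\Phi+\eps H$, where $\eps\in(0,1)$ is known
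and $H$ is any distribution of finite variance. Write $i^*=i^*(\eps)$ for
the least Fisher information over $\cF_\eps$, and $\kappa=\kappa(\eps)$ for
the capping parameter of Huber's minimax score.

Donoho and Montanari \cite{DM15} let the statistician choose the tuning
constant of the Huber estimator. They found the value of this restricted
game to be\footnote{Their corollary on the actual estimator assumes that
$m$ exceeds a threshold $m_0(\eps)$. Our theorems use (\ref{eq:DM}) only as
the definition of a number.}
\begin{equation}\label{eq:DM}
 \cV_m=\frac1{i^*-1/m},\qquad mi^*>1,
\end{equation}
and infinite when $mi^*\le1$. In their closing section they argue, from the
inefficiency of maximum likelihood, that other estimators should do better.
They limit the possible gain by the lower bound $1/((1-1/m)i^*)$, known for
convex $(M)$-estimators \cite{DM16}. That bound differs from (\ref{eq:DM})
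already at order $1/m$. It therefore leaves open whether even the first
high-dimensional correction in (\ref{eq:DM}) has to be paid.

\subsection{The Game with All Estimators}

Define
\begin{equation}\label{eq:M}
 \cM_m=\sup_{L<\infty}\ \inf_{(\hth_n)}\ \sup_{F\in\cF_\eps}\
 \limsup_{n\to\infty}\ \sup_{\|\theta\|^2\le Lp}\
 \frac1p\,\E\|\hth_n-\theta\|^2 .
\end{equation}
The infimum is over all sequences of estimators, possibly randomized. They
may depend on $(\eps,m,L)$, but not on $F$. As in \cite{DM15}, the signal
has bounded mean square and $F$ stays fixed as $n$ grows.

Theorem \ref{thm:all} shows that $\cM_m<\cV_m$ whenever $mi^*>1$, and
bounds the difference explicitly. Our main result, Theorem \ref{thm:sharp},
evaluates the difference for fixed $\eps$:
\begin{equation}\label{eq:gap}
 \cV_m-\cM_m\sim\Lambda\,\frac{\kappa(1-i^*)}{(i^*)^{7/2}}\;m^{-3/2},
 \qquad m\to\infty .
\end{equation}
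The constant $\Lambda>0$ does not depend on $\eps$.

The exponent can be explained as follows. Estimating the other parameters
adds Gaussian noise of size $s\asymp m^{-1/2}$ to every error. On the clean
observations this is a change of scale, and it produces the term $1/m$ in
(\ref{eq:DM}). But the same noise also blurs the contamination. Huber's
least favorable contamination vanishes on $[-\kappa,\kappa]$ and grows
quadratically just outside. A blurred contamination must miss it by about
$s^2$ on an interval of length $s$, and this gives the statistician extra
information of order $s^3$.

\subsection{Illustration}

Table \ref{tab} compares the bounds at $5\%$ contamination. With ten
observations per parameter, no estimator improves on (\ref{eq:DM}) by as
much as one percent.

\begin{table}[h]
\centering
\begin{tabular}{l|ccc}
 $m$ & 5 & 10 & 20\\ \hline
 Lower bound quoted in \cite{DM15} (convex losses) & 1.570 & 1.396 & 1.322\\
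 Lower bound (\ref{eq:explicit}) (all estimators) & 1.615 & 1.423 & 1.337\\
 $\cV_m$ & 1.678 & 1.437 & 1.340
\end{tabular}
\caption{Bounds at $\eps=0.05$, where $\kappa\approx1.398$ and
$i^*\approx0.7961$.}\label{tab}
\end{table}

\subsection{Earlier Work}

The extra Gaussian noise was identified in \cite{EK13,DM16}; see
\cite{TAH18,BK23} for general convex losses. For a known log-concave error
law, Bean, Bickel, El Karoui and Yu \cite{BBEY13} expressed the best
variance of a convex $(M)$-estimator through the Fisher information of the
smoothed errors. Barbier, Krzakala, Macris, Miolane and Zdeborov\'a
\cite{B19} computed the Bayes risk for known error laws that need not be
log-concave. Our lower bounds start from their theorem. Recent work on
contaminated responses \cite{DGKPX26} concerns rates of convergence and
computational barriers.

The problem of minimizing information over blurred contaminations goes back
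to Mallows; see Bickel and Collins \cite{BC83}, and Johnstone \cite{J94}
for the limit $\eps\to0$. We need a different limit, with $\eps$ fixed and
the blur vanishing. The idea of putting a minimax nonlinearity into message
passing, so as to beat a convex method, is due to Donoho, Johnstone and
Montanari \cite{DJM13} in compressed sensing. We combine it with the
floating threshold of \cite{DM15}. The new ingredient is the analysis of
the corners in Section \ref{sec:corner}, which makes the upper and lower
bounds meet at order $m^{-3/2}$.

\section{Reminders}

Throughout, $\phi$ is the standard Normal density, $Z\sim N(0,1)$ is
independent of everything else, and $\star$ denotes convolution. We write
$I(f)=\int f'^2/f$ and $I_t(F)=I(F\star N(0,t))$. The function $t\mapsto
I_t(F)$ is nonincreasing, and continuous for $t>0$.

\subsection{The Classical Saddlepoint}

Huber's score and least informative density \cite{H64} are
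\[
 \psi^*(x)=\max(-\kappa,\min(x,\kappa)),\qquad
 f^*(x)=(1-\eps)\phi(x)\exp\{(|x|-\kappa)_+^2/2\},
\]
with $\kappa$ determined by $\int f^*=1$. Let $F^*$ be the corresponding
law. We have $\psi^*=-(\log f^*)'$ and $i^*=\int_{-\kappa}^\kappa f^*$.
Integrating the two exponential tails gives
\[
 a:=2f^*(\kappa)=\kappa(1-i^*).
\]
Put $\omega(x)=(2+\kappa^2-x^2)1_{\{|x|<\kappa\}}$, so that
$2(\psi^*)'-(\psi^*)^2=\omega-\kappa^2$. Let $f\ge(1-\eps)\phi$ have
$\int f\le1$ and $I(f)<\infty$. Expanding the square and integrating by
parts gives
\begin{equation}\label{eq:excess}
 I(f)-i^*=\kappa^2\Big(1-\int f\Big)
 +\int\omega\,\big(f-(1-\eps)\phi\big)
 +\int\Big(\frac{f'}f+\psi^*\Big)^2f .
\end{equation}
All three terms on the right are nonnegative.

\subsection{State Evolution}

Let $\psi_0,\psi_1,\dots$ be bounded functions with two bounded
derivatives. Given $\tau_0>0$ and $W\sim F$, define
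\begin{equation}\label{eq:SE}
 B_k=\E\psi_k'(W+\tau_kZ),\qquad
 m\tau_{k+1}^2=\E\psi_k^2(W+\tau_kZ)/B_k^2,
\end{equation}
for as long as $B_k\ne0$. Approximate message passing is the iteration
\begin{equation}\label{eq:AMP}
 R^k=Y-\bX\hth^k+\frac pn S^{k-1},\qquad
 S^k=\frac{\psi_k(R^k)}{B_k},\qquad
 \hth^{k+1}=\hth^k+\bX^{\sf T}S^k,
\end{equation}
with $S^{-1}=0$. The following case of the theorem of Bayati and Montanari
does not require monotone scores.

\begin{thm}[\cite{BM11}; see also \cite{BMN20}]\label{thm:SE}
Let $F$ have finite variance. Let $\hth^0$ be independent of $(\bX,W)$,
with $\|\hth^0-\theta\|^2/n\to\tau_0^2$. For each fixed $k$ with
$B_0,\dots,B_k\neq0$, the empirical law of the entries of $R^k$ converges
weakly to $F\star N(0,\tau_k^2)$, and
$\|\hth^{k+1}-\theta\|^2/p\to m\tau_{k+1}^2$, both in probability.
\end{thm}

\subsection{Bayes Risk}

We also use Theorems 1 and 2 of \cite{B19}, specialized to a Gaussian prior
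and additive errors. Let $\operatorname{Ent}$ denote differential entropy.

\begin{thm}[\cite{B19}]\label{thm:Bayes}
Let $F=F_0\star N(0,\Delta)$, where $\Delta>0$ and $F_0$ has a finite third
moment. Observe $\Gamma$ and $Y=\Gamma\xi/\sqrt p+W$, where
$\Gamma\in\R^{n\times p}$, $\xi$ and $W$ are independent, with iid entries
of laws $N(0,1)$, $N(0,\gamma)$ and $F$. Let $n/p\to\alpha$. For almost
every $\alpha>0$, the function
\[
 t\mapsto\log t-t/\gamma-2\alpha\operatorname{Ent}(F\star N(0,t))
\]
has a unique maximizer $t_\alpha$ in $(0,\gamma]$, and
$\liminf p^{-1}\E\|\xi-\E(\xi\mid Y,\Gamma)\|^2\ge t_\alpha$.
\end{thm}

In the notation of \cite{B19}, $\gamma-t_\alpha$ is the limiting absolute
overlap $q^*$. By de Bruijn's identity, the displayed function has
derivative $1/t-1/\gamma-\alpha I_t(F)$. This is negative at $t=\gamma$, so
the maximizer is interior and
\begin{equation}\label{eq:stat}
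 1/t_\alpha=1/\gamma+\alpha I_{t_\alpha}(F).
\end{equation}

\section{Blurred Contamination}

We first bound $1/\cM_m+1/m$ on both sides by scalar quantities. Formula
(\ref{eq:DM}) corresponds to the value $i^*$. All lemmas are proved in the
Appendix.

\begin{definition}
For $0<s<1$, let $\cG_s$ consist of the measures
$(1-\eps)\Phi+\eps H\star N(0,s^2)$, where $H$ is a nonnegative measure of
mass at most one. Put $J(s)=\inf_{G\in\cG_s}I(G)$.
\end{definition}

These classes shrink as $s$ grows. If $W\sim F\in\cF_\eps$ and
$\sigma^2=1+\tau^2$, then the law of $(W+\tau Z)/\sigma$ belongs to
$\cG_{\tau/\sigma}$.

\begin{lemma}[The statistician's guarantee]\label{lem:upper}
The infimum $J(s)$ is attained, is nondecreasing in $s$, and exceeds $i^*$.
If $ms^2J(s)>1$, then $\cM_m<\infty$ and
\[
 \frac1{\cM_m}+\frac1m\ge\frac1{ms^2}.
\]
\end{lemma}

The estimator behind this lemma runs (\ref{eq:AMP}) for a number of steps
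that is bounded independently of $n$ and $F$. After the first step it uses
a single score, rescaled to the current noise level.

\begin{lemma}[Nature's guarantee]\label{lem:lower}
Suppose $\cM_m<\infty$. Let $F\in\cF_\eps$ have a finite third moment and
finite information. Then there is a $t$ such that
\[
 \frac1{mI(F)}\le t\le\frac{\cM_m}m
 \qquad\text{and}\qquad
 \frac1{\cM_m}+\frac1m\le(1+t)I_t(F).
\]
\end{lemma}

The two lemmas do not match automatically. A contamination attaining $J(s)$
may be very informative before it is blurred, and then Lemma
\ref{lem:lower} does not locate $t$. Nature needs a law whose information
is nearly minimal both before and after blurring.

\section{The Corners of Huber's Score}\label{sec:corner}

\subsection{Blurring the Least Informative Distribution}

The first candidate is $F^*$ itself.

\begin{lemma}\label{lem:heat}
For all $\eps\in(0,1)$ and $t>0$,
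\[
 (1+t)I_t(F^*)\le i^*+\frac{\sqrt{2\pi}}6\,a\,t^{3/2}.
\]
\end{lemma}

\subsection{An Obstacle Problem}

To find the best constant, magnify the corner by writing $x=\kappa+sy$. In
units of $f^*(\kappa)s^2$, Huber's contamination becomes
$\mu_0(y)=y_+^2/2$, and a blurred contamination becomes a mixture of unit
Gaussians. The last two terms of (\ref{eq:excess}) lead to the following
functional.

\begin{definition}
For a nonnegative measure $\mu$ on $\R$ such that $u=\mu\star\phi$ is
finite everywhere, put
\[
 \cE(\mu)=2\int_{-\infty}^0u(y)\,dy+\int_\R\big(u'(y)-y_+\big)^2dy,
 \qquad\Lambda=\inf_\mu\cE(\mu).
\]
\end{definition}

If $u$ were only required to be nonnegative, the minimum would be zero, at
$u=\mu_0$. The restriction to Gaussian mixtures makes it positive.

\begin{lemma}\label{lem:Lambda}
$\displaystyle 0.017<\Lambda\le\frac{(\pi-2)(4-\pi)}{6\sqrt\pi}<0.093$.
\end{lemma}

In the next two lemmas $\eps$ is fixed and $s\to0$.

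\begin{lemma}\label{lem:liminf}
$J(s)\ge i^*+(\Lambda-o(1))\,as^3$.
\end{lemma}

\begin{lemma}\label{lem:limsup}
For each $\eta>0$ there are laws $F_s\in\cF_\eps$ with exponential tails
such that, for all small $s$,
\[
 I(F_s)=i^*+O(s^3),\qquad
 (1+s^2)I_{s^2}(F_s)\le i^*+(\Lambda+\eta)\,as^3 .
\]
\end{lemma}

\section{Minimax Risk over All Estimators}

\begin{thm}\label{thm:all}
Let $\eps\in(0,1)$ and $mi^*\ge1$. Then $\cM_m$ is finite, and
\begin{equation}\label{eq:implicit}
 0<\frac1{\cM_m}-\Big(i^*-\frac1m\Big)
 \le\frac{\sqrt{2\pi}}6\,\kappa(1-i^*)\Big(\frac{\cM_m}m\Big)^{3/2}.
\end{equation}
In particular, if $mi^*>1$, then
\begin{equation}\label{eq:explicit}
 0<\frac1{\cM_m}-\frac1{\cV_m}
 \le\frac{\sqrt{2\pi}}6\,\frac{\kappa(1-i^*)}{(mi^*-1)^{3/2}} .
\end{equation}
\end{thm}

\begin{proof}
Put $s_0=(mi^*)^{-1/2}\le1$. Since $J(s_0/2)>i^*$, every $s<s_0$ close
enough to $s_0$ has $ms^2J(s)>1$. Lemma \ref{lem:upper} gives finiteness
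and $1/\cM_m+1/m\ge1/(ms^2)>i^*$. The other inequality in
(\ref{eq:implicit}) follows from Lemma \ref{lem:lower} with $F=F^*$ and
Lemma \ref{lem:heat}. For (\ref{eq:explicit}), use
$\cM_m/m<\cV_m/m=1/(mi^*-1)$.
\end{proof}

\begin{thm}[Three-halves law]\label{thm:sharp}
Fix $\eps\in(0,1)$. As $m\to\infty$,
\[
 \frac1{\cM_m}=i^*-\frac1m+(\Lambda+o(1))\,
 \frac{\kappa(1-i^*)}{(mi^*)^{3/2}} .
\]
Equivalently, (\ref{eq:gap}) holds.
\end{thm}

\begin{proof}
Fix $\eta\in(0,\Lambda)$. First define $s$ by
\[
 \frac1{ms^2}=i^*+(\Lambda-\eta)\,a\,(mi^*)^{-3/2}.
\]
Then $s^3\sim(mi^*)^{-3/2}$, so Lemma \ref{lem:liminf} gives
$J(s)>1/(ms^2)$ for large $m$. By Lemma \ref{lem:upper}, $1/\cM_m+1/m$ is
at least the displayed quantity.

For the reverse bound, take instead $s^2=(1-1/m)/(mi^*)$, and apply Lemma
\ref{lem:lower} to the law $F_s$ of Lemma \ref{lem:limsup}. Since
$I(F_s)=i^*+O(m^{-3/2})$ and $\cM_m<\cV_m$, the resulting $t$ obeys, for
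large $m$,
\[
 s^2\le\frac1{mI(F_s)}\le t\le\frac1{mi^*-1}=s^2+O(m^{-2}).
\]
Monotonicity of $I_t$ now gives
\[
 \frac1{\cM_m}+\frac1m\le(1+t)I_{s^2}(F_s)
 \le i^*+(\Lambda+\eta)\,as^3+O(m^{-2}).
\]
As $\eta$ is arbitrary, the expansion follows. Multiplying
$1/\cM_m-1/\cV_m$ by $\cM_m\cV_m\to(i^*)^{-2}$ gives (\ref{eq:gap}).
\end{proof}

\section{Discussion}

The lower bound in Theorem \ref{thm:all} uses only the law $F^*$, and holds
even if that law is revealed to the statistician. So Huber's classical
strategies remain a saddlepoint through order $1/m$, once the estimator is
retuned as in \cite{DM15}.

The least favorable contamination in \cite{DM15} lies at $\pm\infty$.
Contamination there is worst for every bounded, odd, monotone score, and
blurring does not affect it. Such a score therefore has worst-case variance
at least $1/i^*$ over $\cG_s$, and cannot deliver the gain in Lemma
\ref{lem:upper}. The test function in the proof of Lemma \ref{lem:Lambda}
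indicates what is needed: a score that overshoots the cap by order
$m^{-1/2}$, dips below it, and then settles.

We have only bounded the numerical value of $\Lambda$. Also, Theorem
\ref{thm:sharp} keeps $\eps$ fixed. It does not describe the risk near the
breakdown curve $mi^*=1$, where $\cV_m$ diverges and $\cM_m$ is still
finite.

\section*{Appendix: Proofs}

\subsection*{Proof of Lemma \ref{lem:upper}}

\emph{The score.} Recall that
$I(G)=\sup\{\int(2\psi'-\psi^2)\,dG:\psi\in C_c^\infty\}$. The integral is
concave in $\psi$. It is affine and vaguely continuous in $H$, and $H$
ranges over a vaguely compact convex set. Hence $I$ is lower
semicontinuous in $H$, and $J(s)$ is attained. At a minimizer, the first
term of (\ref{eq:excess}) is positive if $H=0$, and the second is positive
otherwise. So $J(s)>i^*$. Monotonicity follows from the nesting of the
classes.

Suppose $J(s)>1/(ms^2)$. By the minimax theorem \cite{F53}, there is a
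single $\psi\in C_c^\infty$ with $\int(2\psi'-\psi^2)\,dG\ge1/(ms^2)$ for
all $G\in\cG_s$. Since $B^2/A\ge2B-A$ for $A>0$, it follows that
\begin{equation}\label{eq:score}
 \int\psi'\,dG>0,\qquad
 \frac{\int\psi^2\,dG}{(\int\psi'\,dG)^2}\le ms^2,
 \qquad G\in\cG_s .
\end{equation}

\emph{The evolution.} Fix $L$ and $\eta>0$, and put $\tau^2=s^2/(1-s^2)$.
Take any $F\in\cF_\eps$ and any sequence of signals with
$\|\theta\|^2\le Lp$. Passing to subsequences, we may assume that
$\|\theta\|^2/p$ converges. Draw $\hth^0\sim N(0,I_p)$, so that
$0<\tau_0^2\le(1+L)/m$. Use the scores
\[
 \psi_0=\tanh,\qquad
 \psi_k(x)=\psi\Big(x\big/\sqrt{1+\tau_k^2}\Big)\quad(k\ge1).
\]
We have $B_0\ge(1-\eps)\E\tanh'(\sqrt{1+\tau_0^2}\,Z)$. So $\tau_1$ is
bounded in terms of $(\eps,m,L)$ alone.

If $k\ge1$ and $\tau_k\ge\tau$, the law of
$(W+\tau_kZ)/\sqrt{1+\tau_k^2}$ lies in $\cG_s$. Then (\ref{eq:SE}) and
(\ref{eq:score}) give $B_k>0$ and $\tau_{k+1}^2\le s^2(1+\tau_k^2)$, that
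is,
\[
 \tau_{k+1}^2-\tau^2\le s^2(\tau_k^2-\tau^2).
\]
Hence the first index $k_*\ge1$ with $\tau_{k_*}^2<\tau^2+\eta$ is at most
some $T$ that depends on neither $F$ nor the signals.

\emph{The estimator.} In (\ref{eq:AMP}) and in the scores, replace the
unknown constants by
\[
 \widehat B_k=\frac1n\sum_i\psi_k'(R_i^k),\qquad
 \widehat\tau_{k+1}^2=\frac p{n^2}\|S^k\|^2 .
\]
Stop at the first $k\ge1$ with $\widehat\tau_k^2<\tau^2+\eta$, or at $T$ if
that comes earlier. Return the projection of $\hth^k$ on the ball of radius
$\sqrt{Lp}$. If a denominator vanishes, return $0$.

The operator norm of $\bX$ is bounded in probability. The function
$\psi(x/\sigma)$ and its $x$-derivative are bounded and Lipschitz on
$\{(x,\sigma):\sigma\ge1\}$. So Theorem \ref{thm:SE} and induction up to
$k_*$ show that the estimated constants are consistent, and that the
iterates differ from those of (\ref{eq:AMP}) by $o_P(\sqrt n)$ in norm.
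With probability tending to one, the procedure therefore stops by step
$k_*$, with loss at most $m(\tau^2+\eta)+o_P(1)$. After projection the loss
is at most $4L$, so the same bound holds in expectation. Thus
$\cM_m\le m\tau^2$, which is the assertion. \qed

\subsection*{Proof of Lemma \ref{lem:lower}}

For $0<\Delta<1$, let $F^\Delta$ be the law of
$\sqrt{1-\Delta}\,W+\sqrt\Delta\,Z$. It belongs to $\cF_\eps$ and satisfies
the hypothesis of Theorem \ref{thm:Bayes}. By scaling and monotonicity,
$I_t(F^\Delta)\le I_t(F)/(1-\Delta)$.

Put $\theta=\sqrt{n/p}\,\xi$ with $\xi\sim N(0,\gamma I_p)$, and take
$L=2m\gamma$ in (\ref{eq:M}). We may assume that the estimator takes values
in the ball of radius $\sqrt{Lp}$. The event $\|\theta\|^2>Lp$ then
contributes $o(1)$ to its Bayes risk. Extra observations can only reduce
the Bayes risk for $\xi$. Hence Theorem \ref{thm:Bayes}, applied to
$F^\Delta$, gives $mt_\alpha\le\cM_m$ for almost every $\alpha>m$. By
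(\ref{eq:stat}),
\[
 \frac1{t_\alpha}\le\frac1\gamma+\frac{\alpha I_{t_\alpha}(F)}{1-\Delta}
 \le\frac1\gamma+\frac{\alpha I(F)}{1-\Delta}.
\]
Let $\gamma\to\infty$, $\Delta\to0$ and $\alpha\downarrow m$. A limit point
$t$ of the numbers $t_\alpha$ lies in $[1/(mI(F)),\cM_m/m]$ and obeys
$1/(mt)\le I_t(F)$. Therefore
$1/\cM_m+1/m\le(1+t)/(mt)\le(1+t)I_t(F)$. \qed

\subsection*{Proof of Lemma \ref{lem:heat}}

Let $W\sim F^*$ and $U=W+\sqrt t\,Z$. Write $\E_x$ and $\Cov_x$ for moments
given $U=x$. The conditional density of $W$ is
\[
 \pi_x(w)\propto f^*(w)\,e^{-(w-x)^2/(2t)} .
\]
The score of $U$, meaning minus its logarithmic derivative, is
$\zeta(x)=\E_x\psi^*(W)=(x-\E_xW)/t$. Put $j(t)=(1+t)I_t(F^*)$. The
standard heat-flow identities $I_t=\E\zeta'(U)$ and
$dI_t/dt=-\E\zeta'(U)^2$ (see \cite{V00}) give
\begin{equation}\label{eq:jprime}
 j'(t)=\E\big[\zeta'(U)\{1-(1+t)\zeta'(U)\}\big].
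\end{equation}

Let $g$ be nondecreasing and Lipschitz. Differentiation in $x$, and
integration by parts against $\pi_x$, give
\[
 \frac d{dx}\E_xg(W)=\frac1t\Cov_x(g(W),W)
 =\E_xg'(W)-\Cov_x(g(W),\psi^*(W)).
\]
Covariances of nondecreasing functions are nonnegative, so this derivative
lies between $0$ and $\E_xg'(W)$. Apply this first to $g=\psi^*$. Then
apply it to $g(w)=w-\psi^*(w)$, for which $\E_xg(W)=x-(1+t)\zeta(x)$. With
$q_\pm=\P(\pm W>\kappa\mid U=x)$ and $q=q_++q_-$, we get
\[
 0\le\zeta'(x)\le1-q,\qquad 0\le1-(1+t)\zeta'(x)\le q .
\]
So the integrand of (\ref{eq:jprime}) is at most
$q(1-q)\le q_+(1-q_+)+q_-(1-q_-)$.

Since $-(\log\pi_x)''\ge1/t$, the isoperimetric inequality of Bakry and
Ledoux \cite{BL96}, applied to half-lines, gives
\[
 \sqrt t\,\pi_x(\pm\kappa)\ge\phi(\Phi^{-1}(q_\pm))
 \ge\sqrt{8/\pi}\;q_\pm(1-q_\pm).
\]
For the last step, note that the difference of its two sides is symmetric
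about $1/2$, vanishes at $0$ and doubly at $1/2$, and is first concave and
then convex on $(0,1/2)$.

Finally, $\E\pi_U(\pm\kappa)=f^*(\pm\kappa)=a/2$. Hence
$j'(t)\le a\sqrt{\pi t/8}$. Integrate, using $j(0+)\le i^*$. \qed

\subsection*{Proof of Lemma \ref{lem:Lambda}}

\emph{Lower bound.} Put $c=41/144$. Let $\chi$ equal $-(y+c)$ on $(-c,0)$,
$7/144$ on $(0,1)$, $-1/144$ on $(1,2)$, and zero elsewhere. Use
$(u'-y_+)^2\ge-2\chi\cdot(u'-y_+)-\chi^2$ and integrate by parts:
\[
 \cE(\mu)\ge2\int_{-\infty}^{-c}u+\frac{48u(0)-8u(1)+u(2)}{72}
 +\int(2y_+\chi-\chi^2).
\]
Since $\phi(1-z)^2=e\,\phi(z)\phi(2-z)$, Cauchy--Schwarz gives
$u(1)^2\le3u(0)u(2)$. Thus $48u(0)+u(2)\ge8u(1)$, and
\[
 \cE(\mu)\ge\frac4{144}-\frac{c^3}3-\frac{50}{144^2}>0.017 .
\]

\emph{Upper bound.} For $b\ge0$ and $d\ge1$, let $\mu$ have density
$\{(y^2-b^2)/2+d-1\}1_{\{y>b\}}$. Then
\[
 u'(y)-y=-y\,\Phi(b-y)+d\,\phi(y-b).
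\]
Integration by parts on the negative axis shows that
$\cE(\mu)=\int\{(u'-y)^2-y^21_{\{y<0\}}\}\,dy$. Let $N$ be the minimum of
two independent standard Normals, so that $\P(N+b>y)=\Phi(b-y)^2$. Expanding
the square,
\[
 \cE(\mu)=\tfrac13\E(N+b)^3-d\,\E(N+b)+\frac{d^2}{2\sqrt\pi}.
\]
The first three moments of $N$ are $-1/\sqrt\pi$, $1$ and
$-5/(2\sqrt\pi)$. The choice $b=\sqrt\pi$, $d=\pi-1$ gives the stated
value. \qed

\subsection*{Proof of Lemma \ref{lem:liminf}}

Consider a sequence $s\to0$ along which $(J(s)-i^*)/s^3\to\ell<\infty$. We
must show that $\ell\ge a\Lambda$. Let $f=(1-\eps)\phi+h$ attain $J(s)$,
and put
\[
 g=\log(f/f^*),\qquad
 u_s(y)=\frac{h(\kappa+sy)}{f^*(\kappa)\,s^2}.
\]
Then $u_s=\mu_s\star\phi$ for some nonnegative measure $\mu_s$.

Fix $K\ge1$ and consider the window $|x-\kappa|\le Ks$. There $f$ is
bounded below, so the third term of (\ref{eq:excess}) gives
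$\int g'^2=O(s^3)$ over the window. By Cauchy--Schwarz, $g$ oscillates by
$O(s^2)$ on it. The second term of (\ref{eq:excess}) gives
$\int_{\kappa-s}^\kappa h=O(s^3)$, so $0\le g\le O(s^2)$ at some point of
$(\kappa-s,\kappa)$. Thus $g=O(s^2)$ throughout the window. There we also
have
\[
 h=(1-\eps)\,\phi\cdot\big(e^{g+(x-\kappa)_+^2/2}-1\big),
\]
so $u_s$ is bounded on $[-K,K]$, uniformly in small $s$.

This holds for every $K$. Hence, along a subsequence, $\mu_s$ converges
vaguely to some $\mu\ge0$. Uniformly for $|y|\le K$,
\[
 (1+|z|)\,\phi(y-z)=o\big(\phi(K+1-z)+\phi(K+1+z)\big),
 \qquad|z|\to\infty .
\]
So the bounds on $u_s(\pm(K+1))$ control the tails of $\mu_s$. It follows
that $u_s\to u=\mu\star\phi$ and $u_s'\to u'$, locally uniformly.

At $x=\kappa+sy$ in the window we have $f\to f^*(\kappa)=a/2$ and
\[
 f'+\psi^*f=h'+\psi^*h-(1-\eps)(x-\kappa)_+\phi
 =\frac a2\,s\,\big(u'(y)-y_++o(1)\big).
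\]
The window therefore contributes to (\ref{eq:excess}) the amount
\[
 \frac a2\,s^3\Big\{2\int_{-K}^0u+\int_{-K}^K(u'-y_+)^2+o(1)\Big\}.
\]
The same argument at $-\kappa$ gives a second limit $\tilde\mu$, along a
further subsequence. The rest of (\ref{eq:excess}) is nonnegative. Letting
$K\to\infty$, we get
$\ell\ge\frac a2\{\cE(\mu)+\cE(\tilde\mu)\}\ge a\Lambda$. \qed

\subsection*{Proof of Lemma \ref{lem:limsup}}

\emph{Step 1: local perturbations of $\mu_0$ suffice.} We show that there
is a compactly supported Lipschitz function $\nu\ge-\mu_0$ with
$\cE(\mu_0+\nu)<\Lambda+\eta$.

Start from any $\mu$ with $\cE(\mu)<\Lambda+\eta$. Changing $\mu$ by a
measure of total variation $\delta$ changes both $\int_{-\infty}^0u$ and
$\|u'-y_+\|_2$ by at most $\delta$. Since
$\mu(-\infty,0]\le2\int_{-\infty}^0u<\infty$, we may assume that the
support of $\mu$ is bounded below.

Put $w=(\mu-\mu_0)\star\phi$. Then $w$ and $w'$ have Gaussian decay at
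$-\infty$. Also $w'\in L^2$, because $(\mu_0\star\phi)'-y_+\in L^2$. It
follows that $w(y)=o(\sqrt y)$ at $+\infty$. For $\beta>0$, set
\[
 \mu^\beta=\mu_0+e^{-\beta y}(\mu-\mu_0).
\]
This measure is nonnegative, as $\mu_0$ lives on $y\ge0$. Completing the
square,
\[
 w_\beta(y):=\big((\mu^\beta-\mu_0)\star\phi\big)(y)
 =e^{-\beta y+\beta^2/2}\,w(y-\beta).
\]
As $\beta\to0$, the growth bound on $w$ gives
$\beta^2\int e^{-2\beta y}w^2\,dy\to0$. Hence $w_\beta'\to w'$ in $L^2$.
Also $w_\beta\to w$ in $L^1(-\infty,0)$. So $\cE(\mu^\beta)<\Lambda+\eta$
for small $\beta$.

We have $\mu[y,y+1]\le u(y)/\phi(1)=O(1+y^2)$, so $\mu^\beta-\mu_0$ has
finite total variation. We may therefore replace $\mu^\beta$ by $\mu_0$
outside a large interval. Finally, approximate the result weakly by
nonnegative Lipschitz densities that equal $\mu_0$ outside a slightly
larger interval. The approximation errors have bounded mass and a common
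compact support. Their convolutions with $\phi$ and $\phi'$ thus tend to
zero in $L^1$ and $L^2$, and $\cE$ converges. This gives $\nu$. From now on
$\mu=\mu_0+\nu$ and $u=\mu\star\phi$.

\emph{Step 2: the error law.} Fix a smooth nonnegative function
$b\not\equiv0$ supported in $(\kappa+1,\kappa+2)$. Let $F_s$ have density
$f=f^*e^g$, where
\[
 g(x)=s^2\nu\Big(\frac{x-\kappa}s\Big)
 +s^2\nu\Big(\frac{-x-\kappa}s\Big)+c_s\,b(x).
\]
The first two terms change the mass by $O(s^3)$, so $\int f=1$ for some
$c_s=O(s^3)$. For small $s$ the three terms have disjoint supports, and
$g\ge-(|x|-\kappa)_+^2/2$. Hence $h:=f-(1-\eps)\phi\ge0$ and
$F_s\in\cF_\eps$. The tails of $f$ are those of $f^*$. Moreover
$\sup|g'|=O(s)$, and (\ref{eq:excess}) gives $I(F_s)=i^*+O(s^3)$.

\emph{Step 3: its information after blurring.} Let $W\sim F_s$, $U=W+sZ$
and $\sigma^2=1+s^2$. Write $\bar f$ for the density of $U$. The law of
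$U/\sigma$ belongs to $\cF_\eps$. Applying (\ref{eq:excess}) to it gives
$(1+s^2)I_{s^2}(F_s)-i^*=T_1+T_2$, where
\[
 T_1=\int h(x)\,\E\,\omega\Big(\frac{x+sZ}\sigma\Big)dx,\qquad
 T_2=\E\Big\{\sigma(\log\bar f)'(U)+\psi^*(U/\sigma)\Big\}^2 .
\]

In $T_1$, consider $x>0$ and put $x=\kappa+sy$. Then
$h(x)/s^2\to\frac a2\mu(y)$. This ratio is $O(1+y^2)$, and it vanishes for
$y$ below a fixed constant. Since $\sigma-1=O(s^2)$, the expectation in
$T_1$ tends to $2\Phi(-y)$ and is $O(\Phi(1-y))$. The half-line $x<0$ is
treated in the same way. By dominated convergence,
\[
 T_1/s^3\to2a\int\mu(y)\Phi(-y)\,dy=2a\int_{-\infty}^0u .
\]

For $T_2$, start from
\[
 (\log\bar f)'(x)+\psi^*(x)
 =\E\big[\psi^*(x)-\psi^*(x-sZ)+g'(x-sZ)\,\big|\,U=x\big].
\]
The integrand is $O(s(1+|Z|))$. Since $\log f$ is Lipschitz uniformly in
$s$, the conditional density of $Z$ is $\phi(z)e^{O(s(1+|z|))}$, uniformly
in $x$. Dropping the conditioning therefore costs $O(s^2)$. Restoring the
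factors $\sigma$ also costs $O(s^2)$, uniformly in $x$.

Now use $\psi^*(x)=x-(x-\kappa)_++(-x-\kappa)_+$, and put
\[
 D(y)=\E(y+Z)_+-y_++(\nu\star\phi)'(y)=u'(y)-y_+ .
\]
We obtain, uniformly in $x$,
\[
 \sigma(\log\bar f)'(x)+\psi^*(x/\sigma)
 =sD\Big(\frac{x-\kappa}s\Big)-sD\Big(\frac{-x-\kappa}s\Big)+O(s^2).
\]
The function $D$ has Gaussian tails. The density $\bar f$ is uniformly
bounded, and $\bar f(\pm\kappa+sy)\to a/2$. The remainder has norm
$O(s^2)=o(s^{3/2})$ in $L^2(\bar f)$. Hence $T_2/s^3\to a\int D^2$.

Altogether, $(T_1+T_2)/s^3\to a\,\cE(\mu)<a(\Lambda+\eta)$. \qed

\end{document}
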